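\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\er}{\mathrm{er}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Tight Uniform Estimation Bound below the Scale of Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

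\begin{abstract}
If a bounded class has fat-shattering dimension $d$ at margin $\gamma$, empirical means estimate all its expectations with error $2\gamma+O(\sqrt{d/m})$, and the term $2\gamma$ can persist until the sample size $m$ is comparable to the size $N$ of the domain.
We ask whether other estimators can do better.
We attain the error $\gamma+O\bigl(\sqrt{d/m}+\gamma d\ln(eN/d)/m\bigr)$, prove matching lower bounds, and show that on infinite domains the error $2\gamma$ can be unavoidable for every estimator.
\end{abstract}

\begin{keyword}
Uniform convergence \sep Uniform mean estimation \sep Fat-shattering dimension
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cF$ be a class of functions from a domain $\cX$ to an interval $[a,b]$ of length $R$. An estimator for $\cF$ is a map $\hat\mu\colon\cX^m\times\cF\to\R$. It is $(\e,\delta)$-accurate if, for every distribution $P$ on $\cX$, a sample $S$ of $m$ independent draws from $P$ satisfies
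\[
\P\left(\sup_{f\in\cF}\bigl|\hat\mu(S,f)-\E_{X\sim P}[f(X)]\bigr|>\e\right)\le\delta\;.
\]
We write $\e^*(\cF,m,\delta)$ for the infimum of the $\e$ for which such an estimator exists. Uniform convergence concerns one particular estimator, the empirical mean.

One use of uniform convergence is to assess a model on the data that served to select it. This requires estimates that are valid for all models at once, but they need not be empirical means. The functions in $\cF$ are known, so an estimator may also use their values outside the sample.

The performance of the empirical mean is governed by the fat-shattering dimension \citep{KS94,ABCH97,BL98}. \citet{CEP25} proved that order $R^2\e^{-2}\bigl(\fat_{c\e}(\cF)+\ln(1/\delta)\bigr)$ samples suffice, for an unspecified universal constant $c$. \citet{AMMSW26} identified the optimal scale, and \citet{AHMW26} attained it without logarithmic factors: if $\fat_\gamma(\cF)\le d$, with $d\ge1$ and $\gamma<R/4$, then the empirical mean is $(\e,\delta)$-accurate for\footnote{We follow the normalization of \citet{CEP25}. The scale called $\gamma$ by \citet{AMMSW26} and \citet{AHMW26} is our $2\gamma$.}
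\begin{equation}\label{eq:uc}
\e=2\gamma+O\left(R\sqrt{\frac{d+\ln(1/\delta)}{m}}\right).
\end{equation}
Thus every $c<1/2$ is admissible for the empirical mean, and no $c>1/2$ is. Other estimators have been studied for restricted families of distributions \citep{BK96,CKW24,HMS26} and for heavy tails \citep{LM19,BM25}. To our knowledge, it has not been asked whether they can improve the scale in \eqref{eq:uc}.

We show that they can, by a factor of two and no more, and we determine the cost up to universal constants. On a domain of $N$ points, every fixed $c<1$ becomes admissible after adding order $d\ln(eN/d)$ samples, and this addition is necessary for every $c>1/2$. The empirical mean can need order $N$ samples for the same task.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. For a distribution $P$, we denote by $Pf$ the expectation of $f$, by $P^k$ the law of $k$ independent draws, and by $P_A$ the conditional distribution on a set $A$. A map on tuples is symmetric if it ignores the order of their entries.

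A partial concept class on a finite set $\Omega$ is a set $\cH\subset\{0,1,*\}^\Omega$ \citep{Long01,AHHM22}. Its VC dimension is the largest size of a set on which $\cH$ realizes all $\{0,1\}$-valued patterns. A classifier is an element of $\{0,1\}^\Omega$. For a distribution $\nu$ on $\Omega\times\{0,1\}$ we put $\er_\nu(h)=\nu\{(x,y):h(x)\ne y\}$, so the value $*$ counts as an error. For a tuple $U$ of labelled examples, $\er_U$ is the empirical error. Up to order, there are $\exp\bigl(O(d\ln(2+|\Omega|/d))\bigr)$ tuples of $O(d)$ labelled examples.

We use the following property of majority votes. If $w$ is a random classifier and $\bar w$ is its pointwise majority, then
\begin{equation}\label{eq:vote}
\P\bigl(\er_\nu(w)\le\alpha\bigr)\ge 3/4\quad\Longrightarrow\quad\er_\nu(\bar w)\le4\alpha\;.
\end{equation}
Indeed, $\bar w(x)\neq y$ implies $\P\bigl(w(x)\ne y,\ \er_\nu(w)\le\alpha\bigr)\ge1/4$, and we integrate this against $\nu$.

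\section{The Uniform Estimation Bound}

Our bounds depend on the class only through the size of its domain, its range, and the following quantity at a single scale.

\begin{definition}[Fat-shattering dimension]
Points $x_1,\dots,x_k$ are $\gamma$-shattered by $\cF$ if there are $r_1,\dots,r_k\in\R$ such that, for each $s\in\{-1,1\}^k$, some $f\in\cF$ satisfies $s_i(f(x_i)-r_i)\ge\gamma$ for all $i\in[k]$. The supremum of such $k$ is $\fat_\gamma(\cF)$.
\end{definition}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $|\cX|=N$, $\gamma>0$, $d\in[N]$, and let $\cF\subset[a,b]^\cX$ satisfy $\fat_\gamma(\cF)\le d$. If $\eta>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:main}
m\ge C\left(\frac{R^2}{\eta^2}\Bigl(d+\ln\frac1\delta\Bigr)+\frac\gamma\eta\,d\ln\frac{eN}{d}\right),
\end{equation}
then $\cF$ has a $(\gamma+\eta,\delta)$-accurate estimator on samples of size $m$.
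\end{theorem}

For the converse, let $\cE=\cE(N,d,\gamma,m,\delta)$ be the supremum of $\e^*(\cF,m,\delta)$ over the classes in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<R/4$, $N\ge2$ and $\delta\in(0,1/2)$.
\begin{enumerate}[(a)]
\item $\cE\ge\gamma\bigl(1-m/\lfloor N/2\rfloor\bigr)$.
\item $\cE\ge2\gamma\bigl(1-m/(dK)\bigr)$ for every positive integer $K$ with $dK3^K\le N$. On a countably infinite domain, some class with $\fat_\gamma(\cF)\le1$ has $\e^*(\cF,m,\delta)\ge2\gamma$ for all $m$.
\item There is a universal $c_0>0$ such that, if $d\ge2$, $\delta\le1/16$ and $d+\ln(1/\delta)\le m\le c_0\sqrt{dN}$, then, with universal implied constants,
\[
\cE=\gamma+\Theta\left(R\sqrt{\frac{d+\ln(1/\delta)}{m}}+\gamma\min\Bigl\{1,\frac{d\ln(eN/d)}{m}\Bigr\}\right).
\]
\end{enumerate}
\end{theorem}

Once $m\ge d\ln^2(eN/d)$, Theorem~\ref{thm:upper} gives \eqref{eq:uc} with $\gamma$ in place of $2\gamma$. The empirical mean cannot achieve this. The class of all functions into $(-\gamma,\gamma)$ has $\fat_\gamma=0$, and under the uniform distribution its empirical means have uniform error at least $2\gamma(1-m/N)$. That class says little about other estimators, since the constant estimate $0$ has error $\gamma$. Part (b) provides classes that are hard for all of them.

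To compare with \citet{CEP25}, fix $c>0$ and consider the classes with $\fat_{c\e}(\cF)\le d$. For $d\ge2$, $\delta\le1/16$, small $\e/R$ and large $N$, the worst-case sample complexity of $(\e,\delta)$-accurate estimation is
\[
\begin{cases}
\Theta\bigl(R^2\e^{-2}(d+\ln(1/\delta))\bigr) & \text{if } c<1/2\;,\\[2pt]
\Theta\bigl(R^2\e^{-2}(d+\ln(1/\delta))+d\ln(eN/d)\bigr) & \text{if } 1/2<c<1\;,\\[2pt]
\Omega(N) & \text{if } c>1\;,
\end{cases}
\]
with constants depending only on $c$. The upper bound in the first line is \eqref{eq:uc}.

The best bound for error $\gamma+\eta$ that we can extract from earlier work uses the sup-norm covers of \citet{AMMSW26}. Replacing each $f$ by its representative in a cover of radius $\gamma+\eta/2$, and taking empirical means, gives a sample size of order
\[
\frac{R^2}{\eta^2}\Bigl(d\ln\frac R\eta\,\ln^2(eN)+\ln\frac1\delta\Bigr).
\]
In \eqref{eq:main}, the factor $\ln(R/\eta)$ and one logarithm of $N$ are gone, and the remaining logarithm is multiplied by $\gamma/\eta$ instead of $R^2/\eta^2$. Our estimator depends on $\cF$ and on the parameters of the theorem, and we make no claim about its computational cost.

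As in \citet{BL98}, \citet{Long01} and \citet{AMMSW26}, the proof passes to partial concept classes. Chaining through such classes was developed by \citet{AHMW26} and \citet{Zou26}. Building a cover by running a learner on unlabelled data with guessed labels is an idea of \citet{HKLM22}, whose covers serve one concept fixed in advance. Here the concept may depend on the sample and may be undefined on all of it. Lemmas~\ref{lem:transfer} and~\ref{lem:localize} overcome this difficulty.

\section{Auxiliary results}

The plan is to declare most samples typical for each distribution $P$, in such a way that two distributions $P,Q$ with a common typical sample satisfy $Pf-Qf\le2\gamma+2\eta$ on $\cF$. To prove this inequality, we guess from the sample a function that is nearly above $f-\gamma$ under $P$ and nearly below $f+\gamma$ under $Q$. A guess that is right with probability $p$ costs only $\ln(1/p)$ in later concentration bounds, and $p$ will not depend on $N$.

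\begin{definition}[Scheme]
A scheme of length $n$ and risk $\delta$ on a finite set $\Omega$ consists of
\begin{itemize}
\item a set $\cT_P\subset\Omega^n$ of typical samples for each distribution $P$, with $P^n(\cT_P)\ge1-\delta$;
\item a randomized rule that maps each $S\in\Omega^n$ to one of finitely many guesses.
\end{itemize}
An instance is a pair of distributions $(P,Q)$, possibly with further data, which determines the guesses that are good. The scheme succeeds with probability $p$ on a family of instances if, for each of them and each $S\in\cT_P\cap\cT_Q$, the guess is good with probability at least $p$ over the randomness of the rule.
\end{definition}

The rule does not know the instance, and $\cT_P$ depends on neither $Q$ nor the further data.

\begin{lemma}[Composition]\label{lem:compose}
Suppose that a scheme of length $n_1$ and risk $\delta_1$ guesses a good $z$ with probability $p_1$. Suppose that, for each $z$, a scheme of length $n_2$ and risk $\delta_2p_1/4$ guesses a good $z'$ with probability $p_2$ on the instances for which $z$ is good. Then a scheme of length $n_1+n_2$ and risk $\delta_1+\delta_2$ guesses a good pair $(z,z')$ with probability $p_1p_2/2$.
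\end{lemma}

\begin{proof}
Guess $z$ from $S_1$ and then $z'$ from $S_2$. Call $(S_1,S_2)$ typical for $P$ if $S_1$ is typical for $P$ and the guesses $z$ for whose scheme $S_2$ is atypical for $P$ have total probability at most $p_1/4$. Markov's inequality bounds the risk. If $(S_1,S_2)$ is typical for $P$ and $Q$, then with probability at least $p_1/2$ the guess $z$ is good and $S_2$ is typical for both distributions in the scheme of $z$.
\end{proof}

In the next four lemmas, $\Omega$ is finite, $d\ge1$, and $\cH$ is a partial class on $\Omega$ of VC dimension at most $d$. We first need a learner that tolerates a little noise. It is derived from the following result.

\begin{fact}[\citealp{ACSZ23}, Section 2.4]\label{fact:pac}
For every partial class of VC dimension at most $v$ there is a map from labelled samples to classifiers with the following property. If $\er_\nu(h)=0$ for some $h$ in the class, then, given $n$ independent examples from $\nu$, the output has error $O\bigl((v+\ln(2/\delta))/n\bigr)$ with probability at least $1-\delta$.
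\end{fact}

\begin{lemma}[Learning]\label{lem:learn}
There is a universal $C_0\ge200$ such that, for all integers $k_1,k_0\ge200d$, some map $\cA\colon\Omega^{k_1}\times\Omega^{k_0}\to\{0,1\}^\Omega$, symmetric in each argument, has the following property. If distributions $D_1,D_0$ and $h\in\cH$ satisfy
\[
k_1D_1(h\ne1)+k_0D_0(h\ne0)\le d\;,
\]
then, with probability at least $1-e^{-20d}$ over independent $T_1\sim D_1^{k_1}$ and $T_0\sim D_0^{k_0}$, the classifier $w=\cA(T_1,T_0)$ satisfies
\[
k_1D_1(w\ne1)+k_0D_0(w\ne0)\le C_0d\;.
\]
\end{lemma}

\begin{proof}
Let $k=k_0+k_1$. Let $\nu$ be the law of $(x,y)$, where $y=i$ with probability $k_i/k$ and $x\sim D_y$. We know that $\er_\nu(h)\le d/k$, and we need $\er_\nu(w)=O(d/k)$.

Put $s=30d$. Let $\cH'$ consist of the partial concepts on $\Omega\times[k]$ obtained from a map $(x,i)\mapsto h'(x)$, with $h'\in\cH$, by changing at most $s$ values. If $\cH'$ shatters $v\ge s$ points, then choosing the changed points and applying Sauer's lemma to the others gives $2^v\le(2ev/s)^s(ev/d)^d$. Hence $\cH'$ has VC dimension $O(d)$.

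Take independent examples $(x_i,y_i)_{i\in[k]}$ from $\nu$. Draw $\lfloor k/2\rfloor$ indices uniformly with replacement, and apply Fact~\ref{fact:pac} for $\cH'$ to the corresponding examples $((x_i,i),y_i)$. Let $w'$ be the output and $I$ the set of indices never drawn. Outside three events of probability at most $e^{-28d}$ each, the following hold.
\begin{enumerate}[(i)]
\item By Chernoff's bound, $h$ errs on at most $s$ of the $k$ examples. So some member of $\cH'$ is correct on all the $((x_i,i),y_i)$.
\item By Fact~\ref{fact:pac} for the uniform distribution on these $k$ examples, $w'$ errs on $O(d)$ of them.
\item The sum $\Sigma=\sum_{i\in I}\er_\nu(w'(\cdot,i))$ is $O(d)$. Indeed, given the drawn indices and examples, the errors of $w'$ on $I$ are independent with total mean $\Sigma$. If $\Sigma\ge224d$, there are at least $\Sigma/2$ of them except with probability $e^{-\Sigma/8}$.
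\end{enumerate}
Since $|I|\ge k/2$, the majority of the classifiers $w'(\cdot,i)$, $i\in I$, has error $O(d/k)$.

This procedure reads at most $k/2$ examples. To run it on $(T_1,T_0)$, shuffle both tuples, draw the label $y$ of each required example, and take the next unused entry of $T_y$. The tuple $T_y$ runs out with probability at most $e^{-k_y/6}\le e^{-28d}$, in which case the output is arbitrary. The total failure probability is at most $5e^{-28d}$. Let $\cA(T_1,T_0)$ be the majority over all the internal randomness. By Markov's inequality and \eqref{eq:vote}, its error is $O(d/k)$ except with probability $20e^{-28d}\le e^{-20d}$.
\end{proof}

For $\rho\in(0,1]$, we say that an object \emph{can be guessed at level $\rho$} if, for every $\delta\in(0,1)$, it is guessed with probability $(\rho/2)^{O(d)}$ by a scheme of risk $\delta$ and length $O(M/\rho)$, where
\[
M\coloneqq d\ln\Bigl(2+\frac{|\Omega|}d\Bigr)+d\ln\frac1\rho+\ln\frac1\delta\;.
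\]
The implied constants may depend on the parameters $K,\alpha,\theta$ below, which will be given universal values. By Lemma~\ref{lem:compose}, a bounded number of successive guesses at levels $\Theta(\rho)$ form a guess at level $\rho$. We may also distinguish a bounded number of cases, by choosing one at random.

The next lemma shows that the training sets of a learner, drawn from unknown sets $A$ and $B$, can be replaced by points of the unlabelled sample. It assumes that $A$ and $B$ fill a constant fraction of a set $Z$ from a known family. This assumption is what avoids a factor $\ln(1/\rho)$ in front of $\ln|\Omega|$.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $K\ge1$, $\alpha\in(0,1)$, $\rho\in(0,1]$, a positive integer $k\le Kd$, a map $\cA\colon\Omega^k\times\Omega^k\to\{0,1\}^\Omega$ symmetric in each argument, and a family $\cZ$ of subsets of $\Omega$ with $\ln|\cZ|\le Kd\ln(2+|\Omega|/d)$. Consider the instances $(P,Q,Z,A,B,\nu)$ with $A,B\subset Z\in\cZ$,
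\[
P(A)\ge\rho\;,\qquad Q(B)\ge\rho\;,\qquad P(Z)\le K\rho\;,
\]
and such that $\er_\nu(\cA(T,T'))\le\alpha$ with probability at least $1-e^{-10d}$ over $(T,T')\sim P_A^k\otimes Q_B^k$. A classifier $w$ in the range of $\cA$ with $\er_\nu(w)\le3\alpha$ can be guessed at level $\rho$.
\end{lemma}

\begin{proof}
Put $q=(\rho/8)^k$. Call $E\subset\Omega^k$ large for $P$ if $P_{A'}^k(E)\ge1-e^{-3d}$ for some $A'$ with $P(A')\ge\rho$. We claim that, if $E$ is large for $P$ and $\hat P$ is the empirical distribution of $n\ge8k/\rho$ draws from $P$, then
\begin{equation}\label{eq:large}
\P\bigl(\hat P^k(E)<q\bigr)\le2e^{-\rho n/(8K)}\;.
\end{equation}
Let $r=\lfloor\rho n/(2k)\rfloor$, so that $(r-1)k\ge\rho n/4$. Except with probability $e^{-\rho n/8}$, at least $rk$ draws fall in $A'$. Given their positions, the first $rk$ of them are independent with law $P_{A'}$. Among the $k$-tuples of these draws with distinct indices, let $\varphi$ be the fraction lying outside $E$. Shuffle the $rk$ draws, split them into $r$ tuples, and let $Y$ count those outside $E$. The conditional mean of $Y$ given the draws is $r\varphi$, so Jensen's inequality gives $\E e^{3dr\varphi}\le\E e^{3dY}\le2^r$. Therefore
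\[
\P(\varphi\ge1/2)\le2^re^{-3dr/2}\le e^{-dr/2}\le e^{-\rho n/(8K)}\;.
\]
If $\varphi<1/2$, then $\hat P^k(E)\ge\frac12((r-1)k/n)^k\ge q$. This proves \eqref{eq:large}.

The scheme splits its sample into two halves of size $n$, with empirical distributions $\hat P_1$ and $\hat P_2$, and guesses $\cA(T,T')$ with $(T,T')\sim\pi\coloneqq\hat P_1^k\otimes\hat P_2^k$. To define typical samples, choose $l=O(d)$ with
\[
e^{-2\alpha^2l}\le\min\bigl\{e^{-10d},\tfrac14(16K)^{-2k}\bigr\}\;.
\]
For $Z\in\cZ$, $U\in(\Omega\times\{0,1\})^l$ and $T'\in\Omega^k$, let
\begin{align*}
E(Z,U,T')&=\{T\in Z^k:\er_U(\cA(T,T'))\le2\alpha\}\;,\\
E'(Z,U)&=\{T'\in Z^k:\hat P_1^k(E(Z,U,T'))\ge q\}\;.
\end{align*}
The sample is typical for $P$ if
\begin{enumerate}[(i)]
\item each $E(Z,U,T')$ that is large for $P$ has $\hat P_1^k$-measure at least $q$;
\item each $E'(Z,U)$ that is large for $P$ has $\hat P_2^k$-measure at least $q$;
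\item each $Z\in\cZ$ with $P(Z)\le K\rho$ has $\hat P_1(Z),\hat P_2(Z)\le2K\rho$.
\end{enumerate}
By symmetry there are $e^{O(M)}$ conditions, and the sets $E'(Z,U)$ do not depend on the second half. By \eqref{eq:large} and Chernoff's bound, $n=O(M/\rho)$ gives risk $\delta$.

Fix an instance and a sample typical for $P$ and $Q$. Draw $T\sim P_A^k$, $T'\sim Q_B^k$ and $U\sim\nu^l$ independently. By Hoeffding's inequality, $T\notin E(Z,U,T')$ with probability at most $2e^{-10d}$. By Markov's inequality, $E(Z,U,T')$ is large for $P$ except with probability $2e^{-7d}$ over $(U,T')$, and in that case (i) gives $T'\in E'(Z,U)$. By Markov's inequality again, $E'(Z,U)$ is large for $Q$ except with probability $2e^{-4d}\le1/2$ over $U$. Condition (ii) for $Q$ now yields
\[
\E_U\,\pi\bigl\{(T,T')\in Z^k\times Z^k:\er_U(\cA(T,T'))\le2\alpha\bigr\}\ge q^2/2\;.
\]
By (iii) and Hoeffding's inequality, the pairs with $\er_\nu(\cA(T,T'))>3\alpha$ contribute at most $(2K\rho)^{2k}e^{-2\alpha^2l}\le q^2/4$ to the left-hand side. So the guess is good with probability at least $q^2/4$.
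\end{proof}

We next find a small set that contains most of the zeros of a concept, which will let us meet the assumption of Lemma~\ref{lem:transfer}.

\begin{lemma}[Localization]\label{lem:localize}
Fix $\theta\in(0,1)$ and $\rho\in(0,1]$. Consider the instances $(P,Q,h)$ with $h\in\cH$, $P(h\ne1)\le\rho$ and $Q(h=0)\le\rho$. A set $Z$ with
\[
P(Z)+Q(Z)=O(\rho)\qquad\text{and}\qquad Q(\{h=0\}\setminus Z)\le\theta\rho
\]
can be guessed at level $\rho$.
\end{lemma}

\begin{proof}
If $\rho>1/200$, take $Z=\Omega$. If $Q(h=0)\le\theta\rho$, take $Z=\emptyset$. Assume that neither holds. Let $\alpha=\theta/36$, $k_1=\lfloor d/\rho\rfloor$ and $k_0=\lceil C_0d/\alpha\rceil$, and take $\cA$ from Lemma~\ref{lem:learn}. Choose $l=O(d)$ with $e^{-2\alpha^2l}\le e^{-20d}$. The sample has three parts, each of length $O(M/\rho)$ and each contributing at most $\delta/3$ to the risk.

The first part consists of tuples $Y_1,\dots,Y_r\in\Omega^{k_1}$. For $T\in\Omega^{k_0}$, let $Z_T$ be the zero set of the majority of $\cA(Y_1,T),\dots,\cA(Y_r,T)$. For $U\in(\Omega\times\{0\})^l$, put
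\[
E_P(T,U)=\bigl\{Y\in\Omega^{k_1}:P(\cA(Y,T)=0)\le2C_0\rho,\ \er_U(\cA(Y,T))\le2\alpha\bigr\}\;.
\]
This part is typical for $P$ if each $E_P(T,U)$ of $P^{k_1}$-measure at least $1-e^{-4d}$ contains at least three quarters of the $Y_i$. There are $e^{O(M)}$ conditions, each failing with probability at most $2^re^{-dr}\le e^{-dr/4}$. Hence $r=O(M/d)$ suffices, and the length is $rk_1=O(M/\rho)$.

We claim that, if this part is typical for $P$, then every distribution $D$ on $\{h=0\}$ satisfies
\begin{equation}\label{eq:container}
\P_{T\sim D^{k_0}}\bigl(P(Z_T)\le8C_0\rho,\ D(\Omega\setminus Z_T)\le9\alpha\bigr)\ge1-e^{-10d}\;.
\end{equation}
Draw independently $Y\sim P^{k_1}$, $T\sim D^{k_0}$ and $U\sim D^l$, and label $U$ with zeros. Lemma~\ref{lem:learn}, applied with $D_1=P$ and $D_0=D$, and Hoeffding's inequality show that $Y\notin E_P(T,U)$ with probability at most $2e^{-20d}$. So, except with probability $2e^{-16d}$ over $(T,U)$, the set $E_P(T,U)$ has measure at least $1-e^{-4d}$. Typicality and \eqref{eq:vote} then imply that $P(Z_T)\le8C_0\rho$ and that $Z_T$ misses at most a fraction $8\alpha$ of $U$. Since $Z_T$ does not depend on $U$, another application of Hoeffding's inequality gives \eqref{eq:container}.

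The second part is used to replace by $\emptyset$ each $Z_T$ whose empirical measure exceeds $16C_0\rho$. It is typical for $P$ if it keeps all the $Z_T$ with $P(Z_T)\le8C_0\rho$ and replaces all those with $P(Z_T)>32C_0\rho$. By Chernoff's bound, $O(M/\rho)$ points suffice. On samples typical for $P$ and $Q$, \eqref{eq:container} remains true, and now every $Z_T$ has measure at most $32C_0\rho$ under both distributions.

By \eqref{eq:container} with $D=Q_{\{h=0\}}$, there is a $T_0$ such that $B=Z_{T_0}\cap\{h=0\}$ satisfies
\[
Q(B)\ge\theta\rho/2\qquad\text{and}\qquad Q(\{h=0\}\setminus B)\le9\alpha\rho\;.
\]
On the third part, run the scheme of Lemma~\ref{lem:transfer} at level $\theta\rho/2$, for the family of all the $Z_T$ and the map $(T,T')\mapsto\Ind_{Z_T}$. Let $\nu$ be $Q_B$ with label $1$. By \eqref{eq:container} with $D=Q_B$, the tuple $(Q,Q,Z_{T_0},B,B,\nu)$ is an instance of that lemma, with $9\alpha$ in place of $\alpha$ and with $K$ depending only on $\theta$. We thus guess a set $Z_T$ with $Q_B(\Omega\setminus Z_T)\le27\alpha$. It satisfies $Q(\{h=0\}\setminus Z_T)\le36\alpha\rho=\theta\rho$.
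\end{proof}

Together, the last two lemmas reduce the error of a given classifier by any constant factor.

\begin{lemma}[Correction]\label{lem:correct}
Fix $\theta\in(0,1)$, $\rho\in(0,1]$ and a classifier $\chi$. Consider the instances $(P,Q,h)$ with $h\in\cH$ and
\begin{equation}\label{eq:close}
P\bigl(\chi\ne\Ind\{h=1\}\bigr)+Q\bigl(\chi\ne\Ind\{h\ne0\}\bigr)\le\rho\;.
\end{equation}
A classifier $\chi'$ with $P(h=1,\chi'=0)+Q(h=0,\chi'=1)\le\theta\rho$ can be guessed at level $\rho$.
\end{lemma}

\begin{proof}
Put $\rho'=\theta\rho/3$. Redefining all concepts to be $1$ on $\{\chi=0\}$ does not increase the VC dimension. By \eqref{eq:close}, Lemma~\ref{lem:localize} applies to the modified $h$, and we guess a set $Z_1$ that contains $\{h=0,\chi=1\}$ up to $Q$-measure $\rho'$. Exchanging the two labels and the two distributions, we guess a set $Z_0$ that contains $\{h=1,\chi=0\}$ up to $P$-measure $\rho'$. The union $Z=Z_0\cup Z_1$ has $P(Z)+Q(Z)\le C'\rho'$, where $C'\ge1$ depends only on $\theta$.

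Let $A=Z\cap\{h=1\}$ and $B=Z\cap\{h=0\}$. It suffices to guess a classifier $w$ with
\[
P(A\cap\{w=0\})+Q(B\cap\{w=1\})\le\rho'\;,
\]
since we can then take $\chi'=w$ on $Z$ and $\chi'=\chi$ elsewhere. If $P(A)\le\rho'$, take $w\equiv0$. If $Q(B)\le\rho'$, take $w\equiv1$. Otherwise, let $\alpha=1/(6C')$, and take $\cA$ from Lemma~\ref{lem:learn} with $k_0=k_1=\lceil C_0d/\alpha\rceil$. Let $\nu$ be the equal mixture of $P_A$ with label $1$ and $Q_B$ with label $0$. Since $\er_\nu(h)=0$, the tuple $(P,Q,Z,A,B,\nu)$ is an instance of Lemma~\ref{lem:transfer} at level $\rho'$ with $\cZ=\{Z\}$. We guess $w$ with $P_A(w=0)+Q_B(w=1)\le6\alpha$, which gives the required bound.
\end{proof}

We finally return to a class $\cF\subset[a,b]^\cX$ with $\fat_\gamma(\cF)\le d$. The last lemma locates each function up to $O(\gamma)$ at a cost independent of $N$. It is the reason why the second term of \eqref{eq:main} has a factor $\gamma$ rather than $R$. The proof is the classical double-sample argument, combined with a weak form of the sup-norm entropy bound of Rudelson and Vershynin.

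\begin{fact}[\citealp{RV06}, Eq.~(1.4)]\label{fact:rv}
There is a universal $\tilde c>0$ such that, if $\cG\subset[0,1]^n$, $0<u\le1/6$, $1\le t\le n$ and $\fat_{\tilde cu}(\cG)\le t$, then $\cG$ contains a sup-norm $u$-net of size $\exp\bigl(O(t\ln^2(en/(tu)))\bigr)$.
\end{fact}

\begin{lemma}[Coarse approximation]\label{lem:coarse}
Let $C_1=\max\{1,6/\tilde c\}$, $\beta\in(0,1/2]$, $\sigma\ge\max\{C_1\gamma,\beta R\}$ and $t\ge d$. There is a scheme of length $O(t\ln^2(1/\beta)/\beta)$ and risk $e^{-t}$ that deterministically outputs a list $\cC\subset\cF$ with $\ln|\cC|=O(t\ln^2(1/\beta))$ and the following property. If the sample is typical for $P$ and $Q$, then for every $f\in\cF$ some $f_0\in\cC$ satisfies
\[
P(|f-f_0|>\sigma)+Q(|f-f_0|>\sigma)\le2\beta\;.
\]
\end{lemma}

\begin{proof}
We may assume $\sigma<R$. Take $n=\lceil C't\ln^2(1/\beta)/\beta\rceil$ points, with $C'$ a large constant. By Fact~\ref{fact:rv}, on any $2n$ points $\cF$ has a sup-norm $\sigma/6$-net of size at most $G$, where $\ln G=O(t\ln^2(C'/\beta))$ with an implied constant independent of $C'$. Let $\cC$ be such a net on the sample. Call the sample typical for $P$ if no pair $f,f'\in\cF$ satisfies both $|f-f'|\le\sigma/3$ on the sample and $P(|f-f'|>\sigma)>\beta$. The stated property is immediate.

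If such a pair exists, then with probability at least $1/2$ an independent second sample has at least $\beta n/2$ points where $|f-f'|>\sigma$. In that case two elements of a net on the joint sample differ by more than $2\sigma/3$ at these points, and at no point of the first sample. Under random swaps of corresponding entries of the two samples, a fixed pair does so with probability at most $2^{-\beta n/2}$. The risk is thus at most $2G^22^{-\beta n/2}$, which is below $e^{-t}$ for large $C'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Assume $\gamma+\eta<R/2$, as otherwise the constant estimate $(a+b)/2$ works. Let $\kappa=d+\ln(1/\delta)$. We construct typical sets of risk $\delta$, for a length at most the right-hand side of \eqref{eq:main}, such that
\begin{equation}\label{eq:goal}
\cT_P\cap\cT_Q\ne\emptyset\quad\Longrightarrow\quad Pf-Qf\le2\gamma+2\eta\ \text{ for all }f\in\cF\;.
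\end{equation}
We then let $\hat\mu(S,f)$ be the average of the infimum and the supremum of $\{Qf:S\in\cT_Q\}$, or any value if this set is empty. When $S\in\cT_P$, the set contains $Pf$ and has diameter at most $2\gamma+2\eta$, so the theorem follows.

Our instances are the triples $(P,Q,f)$ with $f\in\cF$ and $\Gamma\coloneqq Pf-Qf-2\gamma>2\eta$. For $g\colon\cX\to[a,b]$, define
\begin{align*}
V(g)&=P(f-\gamma-g)_++Q(g-f-\gamma)_+\;,\\
W(g)&=P|f-\gamma-g|+Q|g-f-\gamma|\;.
\end{align*}
Since $P(f-\gamma-g)+Q(g-f-\gamma)=\Gamma-(P-Q)g$ and $|t|=2t_+-t$, we have
\begin{equation}\label{eq:identity}
\Gamma\le V(g)+(P-Q)g\;,\qquad W(g)=2V(g)+(P-Q)g-\Gamma\;.
\end{equation}
Let $J=\lceil\log_2(R/\eta)\rceil$, $\eta_j=2^{-j}R$ and $\xi_j=\eta/(2j^2)$. Then $\eta/2<\eta_J\le\eta$ and $\sum_{j\ge1}\xi_j<\eta$. Call $g_j\colon\cX\to[a,b]$ good at stage $j$ if
\[
V(g_j)\le\eta_j\qquad\text{and}\qquad(P-Q)g_j\le\xi_1+\dots+\xi_j\;.
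\]
By \eqref{eq:identity}, a good $g_J$ would give $\Gamma\le2\eta$, so no instance has one. Consequently, if a scheme guesses a good $g_J$ with positive probability, then no instance has a common typical sample, which is \eqref{eq:goal}. We build such a scheme by repeated use of Lemma~\ref{lem:compose}.

First, for each $j\in[J]$, apply Lemma~\ref{lem:coarse} with
\[
\sigma_j=\max\{C_1\gamma,\eta_j/4\}\;,\qquad\beta=2^{-j}/8\;,\qquad t=\kappa+j+1\;.
\]
This takes $O(\kappa j^32^j)$ points and gives a list $\cC_j$ with $\ln|\cC_j|=O(\kappa j^3)$. The total risk is at most $\delta/2$.

The function $g_0\equiv(a+b)/2$ is good at stage $0$. Suppose that we have guessed a good $g_{j-1}$. By \eqref{eq:identity}, $W(g_{j-1})\le2\eta_{j-1}=4\eta_j$. Write $\sigma=\sigma_j$. Stage $j$ has three steps.

\medskip\noindent\emph{Step 1: a coarse approximation.}
Guess $f_0$ uniformly from $\cC_j$. With probability $e^{-O(\kappa j^3)}$, the set $\{|f-f_0|>\sigma\}$ has $(P+Q)$-measure at most $2^{-j}/4$. It then contributes at most $\eta_j/4$ to $V(g)$ for every $g\colon\cX\to[a,b]$. If $\sigma=\eta_j/4$, the function $g_j=f_0$ has $V(g_j)\le2\sigma+\eta_j/4\le\eta_j$, and we skip Step 2.

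\medskip\noindent\emph{Step 2: reducing $V$.}
Now $\sigma=C_1\gamma>\eta_j/4$. Put
\[
\rho=\frac{\eta_j}{4\sigma}<1\;,\qquad L=\Bigl\lceil\frac{20}\rho\Bigr\rceil\;,\qquad\tau=\frac{20\sigma}L\le\frac{\eta_j}4\;.
\]
On $\Omega=\cX\times[L]$, define $r(x,l)=f_0(x)-10\sigma+l\tau$ and
\[
h_f(x,l)=\begin{cases}1&\text{if }r(x,l)\le f(x)-\gamma\;,\\0&\text{if }r(x,l)>f(x)+\gamma\;,\\ *&\text{otherwise}\;,\end{cases}
\qquad\chi(x,l)=\Ind\{r(x,l)\le g_{j-1}(x)\}\;.
\]
Since $r$ increases with $l$, points shattered by $\{h_{f'}:f'\in\cF\}$ have distinct first coordinates, and these are $\gamma$-shattered by $\cF$. So this partial class has VC dimension at most $d$.

Let $\tilde P,\tilde Q$ be the products of $P,Q$ with the uniform distribution on $[L]$. For fixed $x$, an interval of length $s$ contains at most $s/\tau+1$ of the numbers $r(x,l)$. Hence the left-hand side of \eqref{eq:close}, for $(\tilde P,\tilde Q,h_f)$, is at most
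\[
\frac{W(g_{j-1})+2\tau}{L\tau}\le\frac{5\eta_j}{20\sigma}=\rho\;.
\]
We guess $\chi'$ by Lemma~\ref{lem:correct} with $\theta=1/10$. To run that scheme on a sample from $\cX$, attach independent uniform indices $l$ to its points. Call the sample typical for $P$ if at least three quarters of the choices of indices make it typical for $\tilde P$. This multiplies the risk by at most $4$ and the success probability by at least $1/2$.

Let $g(x)=f_0(x)-10\sigma+\tau\sum_l\chi'(x,l)$. If $|f(x)-f_0(x)|\le\sigma$, then both numbers $f(x)\pm\gamma$ are within $2\sigma$ of $f_0(x)$. Counting the $r(x,l)$ below them gives
\begin{align*}
f(x)-\gamma-g(x)&\le\tau+\tau\,\bigl|\{l:h_f(x,l)=1,\ \chi'(x,l)=0\}\bigr|\;,\\
g(x)-f(x)-\gamma&\le\tau\,\bigl|\{l:h_f(x,l)=0,\ \chi'(x,l)=1\}\bigr|\;.
\end{align*}
Let $g_j$ be $g$ truncated to $[a,b]$. Truncation does not increase the positive parts of the left-hand sides, so
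\[
V(g_j)\le\frac{\eta_j}4+\tau+\frac{L\tau\rho}{10}\le\eta_j\;.
\]

\medskip\noindent\emph{Step 3: comparing means.}
Let $\phi=g_j-g_{j-1}$ and $\lambda=\xi_j/(24\eta_j)\le1/2$. This step makes no new guess. Call a fresh sample, with empirical distribution $\hat P$, typical for $P$ if
\[
|\hat P\phi-P\phi|\le\lambda P|\phi|+\xi_j/8\;.
\]
We have $|\phi|\le R$ and $P\phi^2\le R\,P|\phi|$. By Bernstein's inequality, for $t\ge1$ the risk is at most $e^{-t}$ with length
\[
O\Bigl(\frac{Rt}{\lambda\xi_j}\Bigr)=O\Bigl(2^{-j}j^4\,t\,\frac{R^2}{\eta^2}\Bigr)\;.
\]
Let $\Delta=(P-Q)\phi$. Since $(P-Q)g_{j-1}<\Gamma$, \eqref{eq:identity} gives $W(g_j)\le2\eta_j+\Delta$. Therefore
\[
(P+Q)|\phi|\le W(g_j)+W(g_{j-1})\le6\eta_j+\Delta\;.
\]
If the fresh sample is typical for $P$ and $Q$, then
\[
\Delta\le\lambda(6\eta_j+\Delta)+\xi_j/4=\xi_j/2+\lambda\Delta\;.
\]
Thus $\Delta\le\xi_j$, and $g_j$ is good at stage $j$.

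\medskip
It remains to add up the lengths. In Step 2 we have $1/\rho=O(\gamma/\eta_j)=O(2^j)$ and $|\Omega|=O(2^jN)$. So stage $j$ multiplies the success probability by $e^{-O(\kappa j^3)}$, whatever risks are chosen, and the first $j$ stages succeed with probability $e^{-O(\kappa j^4)}$. By Lemma~\ref{lem:compose}, running Steps 2 and 3 with risk $e^{-t_j}$, for a suitable $t_j=O(\kappa j^4)$, adds at most $2^{-j-1}\delta$ to the overall risk. The final risk is at most $\delta$, and the total length is at most a universal constant times
\[
\sum_{j=1}^J\left(\kappa j^32^j+\frac\gamma{\eta_j}\Bigl(d\ln\frac{eN}d+\kappa j^4\Bigr)+2^{-j}j^8\kappa\frac{R^2}{\eta^2}\right).
\]
Since $\sum_{j\le J}1/\eta_j\le4/\eta$, $\gamma/\eta_j\le2^j$ and $\sum_{j\le J}j^42^j=O(4^J)=O(R^2/\eta^2)$, this is bounded by the right-hand side of \eqref{eq:main} for a large universal $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

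\begin{proof}
Translate the range to $[-R/2,R/2]$. All the lower bounds use the same two-point argument. Fix disjoint subsets of the domain, called cells, with weights that sum to one. All functions vanish outside the cells. Select independently a uniform point $A_i$ in each cell $i$, and let $P$ put the weight of cell $i$ on $A_i$. Independently, visit $m$ cells drawn according to the weights, and let $S$ list their selected points.

Obtain a second selection $B$ from $A$ by a bijection, depending on the visited cells, that changes no point in a visited cell. Let $Q$ be the corresponding distribution. Then $B$ is also uniform and independent of the visits, so $S$ has law $P^m$ given $A$, and law $Q^m$ given $B$. With probability at least $1-2\delta$, an $(\e,\delta)$-accurate estimator therefore has error at most $\e$ for both $P$ and $Q$. On that event,
\begin{equation}\label{eq:twopoint}
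\sup_{f\in\cF}\,(Pf-Qf)\le2\e\;.
\end{equation}

We use two kinds of components. Functions are chosen independently on different components.

A \emph{pair} is a cell with two points, on which functions take arbitrary values in $(-\gamma,\gamma)$. Its points belong to no $\gamma$-shattered set. In an unvisited pair, $B$ selects the point that $A$ does not. Such a cell contributes $2\gamma$ times its weight to the supremum in \eqref{eq:twopoint}.

A \emph{block} is a copy of $[K]\times\mathbb Z_3^K$, with the $K$ cells $\{i\}\times\mathbb Z_3^K$. Write $(i,z)\to(j,z')$ if $z(j)-z'(i)=1$. Since $1\neq-1$ in $\mathbb Z_3$, the relations $x\to x'$ and $x'\to x$ never hold together. On a block we allow the functions into $(-2\gamma,2\gamma)$ such that
\[
f(x)>0>f(x')\quad\Longrightarrow\quad x\to x'\;.
\]
The threshold of a $\gamma$-shattered point lies in $(-\gamma,\gamma)$, so its high values are positive and its low values are negative. Shattering two points of a block would thus require both $x\to x'$ and $x'\to x$. Hence each block adds at most $1$ to $\fat_\gamma$.

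Identify the point selected in a cell of a block with its vector in $\mathbb Z_3^K$. For all unvisited cells $i,j$ of the same block, including $i=j$, put $B_j(i)=A_i(j)-1$, and leave the other entries unchanged. This is a bijection, and $(i,A_i)\to(j,B_j)$ for all such $i,j$. So we may take $f$ close to $2\gamma$ on these points of $A$, close to $-2\gamma$ on these points of $B$, and zero on the rest of the block. Each unvisited cell of a block contributes $4\gamma$ times its weight to the supremum in \eqref{eq:twopoint}.

\medskip\noindent\emph{Parts (a) and (b).}
At most $m$ cells are visited. For (a), take $\lfloor N/2\rfloor$ pairs of equal weight. For (b), take $d$ blocks with equal weights on their $dK$ cells. For the infinite domain, take one block for each $K\ge1$, and keep only the functions supported on a single block. Then $\fat_\gamma\le1$, and $\e^*\ge2\gamma(1-m/K)$ for every $K$.

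\medskip\noindent\emph{Part (c).}
The upper bound is the smaller of the errors given by Theorem~\ref{thm:upper} and \eqref{eq:uc}. For the lower bound it suffices to treat the two terms separately. The assumptions imply $N/d\ge c_0^{-2}$ and, for $c_0\le1$, also $m\le N$.

For the second term, let $K$ be the largest integer with $dK3^K\le N/2$, so that $K=\Theta(\ln(eN/d))$. If $m\le dK/4$, part (b) gives $\cE\ge3\gamma/2$. Otherwise, spread weight $q=dK/(8m)$ evenly over the cells of $d$ blocks, and weight $1-q$ evenly over $n=\lfloor N/4\rfloor$ pairs. With probability at least $1/2$, at most $dK/4$ cells of blocks are visited. This event meets the event in \eqref{eq:twopoint}, so
\[
2\e\ge3\gamma q+2\gamma(1-q)(1-m/n)\ge2\gamma+\gamma q-2\gamma m/n\;.
\]
For small $c_0$ we have $m/n\le q/4$, whence $\e\ge\gamma+\gamma dK/(32m)$.

For the first term, let $\kappa=d+\ln(1/\delta)$. We may assume that $d$ is even, at the price of constant factors. Take $d$ groups of $n=\lfloor N/(2d)\rfloor$ pairs, and enlarge the class by allowing $R/4$ to be added on any set $E\subset[d]$ of groups. The difference of the values at two points of one group stays in $(-2\gamma,2\gamma)$, whereas shattering them would make it vary by at least $4\gamma$. So $\fat_\gamma\le d$.

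Given a distribution $p$ on $[d]$ with all masses at most $2/d$, spread weight $p(y)$ evenly over group $y$. The visited cells have total weight at most $2m/(dn)$. Fix $t\in(0,\gamma)$. Let $f_E$ equal $t$ on the points selected by $A$ and $-t$ on the other points of the pairs, plus $R/4$ on the groups in $E$. Then
\[
Pf_E=\frac R4p(E)+t\;,\qquad Qf_E\le\frac R4p(E)-t+\frac{4\gamma m}{dn}\;.
\]
With probability at least $1-2\delta$ we have $Pf_E-\e\le\hat\mu(S,f_E)\le Qf_E+\e$ for all $E$, and therefore
\[
\max_E\Bigl|\hat\mu(S,f_E)-\frac R4p(E)\Bigr|\le\zeta\coloneqq\e-t+\frac{4\gamma m}{dn}\;.
\]
The numbers $\hat\mu(S,f_E)$ can be simulated from $m$ draws from $p$, without knowing $p$.

We finish with a standard packing argument. Let $\alpha=\frac1{20}\sqrt{\kappa/m}$. By the Gilbert--Varshamov bound, there are $G\ge\max\{2,e^{d/16}\}$ vectors $s\in\{-1,1\}^{d/2}$ at mutual Hamming distance at least $d/8$. Giving masses $(1+\alpha s_i)/d$ and $(1-\alpha s_i)/d$ to the points $2i-1$ and $2i$, we obtain distributions $p_1,\dots,p_G$. Their mutual total variation distances are at least $\alpha/4$, and their mutual Kullback--Leibler divergences are at most $8\alpha^2$.

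If $\zeta<R\alpha/32$, the simulation identifies each $p_i$ with probability at least $1-2\delta$. Under $p_1$, some answer $i\ne1$ then has probability at most $2\delta/(G-1)$. The data-processing inequality gives
\[
\frac\kappa{50}=8m\alpha^2\ge(1-2\delta)\ln\frac{G-1}{2\delta}-\ln2\ge\frac12\ln\frac G{4\delta}\ge\frac\kappa{32}\;,
\]
where we used $\delta\le1/16$. This is a contradiction. Letting $t$ tend to $\gamma$, we obtain
\[
\e\ge\gamma+\frac R{640}\sqrt{\frac\kappa m}-\frac{4\gamma m}{dn}\;.
\]
The last term is at most $4Rm/N=O\bigl(c_0R\sqrt{d/m}\bigr)$, so a small enough $c_0$ completes the proof.
\end{proof}

\end{document}
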